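# Curvature-free complexity for pseudomonotone variational inequalities on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a variational inequality on a closed convex subset of a Hadamard manifold. Suppose that its vector field is pseudomonotone and Hölder continuous with constant $L$ and exponent $\nu\in(0,1]$, and that a solution lies within distance $D$ of the starting point. We give a method, built from forward steps and nested geodesic averages, that converges to a solution. As $\varepsilon\to0$, it finds a point of residual at most $\varepsilon$ with $O(\rho^2)$ evaluations of the field, where $\rho=D(L/\varepsilon)^{1/\nu}$. This is the order known in Euclidean space. The constant depends only on $\nu$, no lower curvature bound is assumed, and the method does not use $L$, $\nu$ or $D$. Without constraints every step is explicit. With constraints, a step may require an auxiliary problem that involves no further values of the field.

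For deterministic methods in large dimension, the bound is optimal up to a factor $\ln^2\rho$. When $\nu<1$, pseudomonotonicity cannot be weakened to the Minty condition, although in Euclidean space it can. On suitable products of a hyperbolic plane and a Euclidean space, every deterministic method then needs at least a constant times $\rho^{1+1/\nu}$ evaluations.

**MSC:** 47J20; 53C20; 65K15; 90C33; 90C60

**Keywords:** Variational inequality; Pseudomonotone vector field; Minty condition; Oracle complexity; Equilibrium problem; Hadamard manifold

## 1 Introduction

Variational inequalities and equilibrium problems include minimization, saddle point and Nash equilibrium problems. They were formulated on Hadamard manifolds by Németh [1] and by Colao et al. [2]. Let $E$ be a nonempty closed convex subset of a Hadamard manifold $\mathbb M$. For a vector field $V$ on $E$, the variational inequality asks for $x\in E$ with

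$$\langle V(x),\exp_x^{-1}y\rangle\ge0,\quad\forall y\in E.\tag{VI}$$

Its solution set is written $\mathrm{VI}(V,E)$. For a bifunction $S:E\times E\to\mathbb R$ with $S(x,x)=0$, the equilibrium problem asks for $x\in E$ with

$$S(x,y)\ge0,\quad\forall y\in E.\tag{EP}$$

In linear spaces, pseudomonotone problems are solved by the extragradient method of Korpelevich [3] and its relatives, such as the projection method of Solodov and Svaiter [4] and the golden ratio algorithm of Malitsky [5]. For fields that are Hölder continuous with constant $L$ and exponent $\nu$, Dang and Lan [6] proved the rate $O(k^{-\nu/2})$. If a solution lies within distance $D$ of the starting point, this corresponds to $O(\rho^2)$ evaluations for residual $\varepsilon$, where

$$\rho=D(L/\varepsilon)^{1/\nu}.\tag{1}$$

These analyses need only one consequence of pseudomonotonicity, the Minty condition: a solution $x^*$ satisfies

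$$\langle V(x),\exp_x^{-1}x^*\rangle\le0,\quad\forall x\in E.\tag{2}$$

On Hadamard manifolds, extragradient methods were studied by Ferreira et al. [7] and by Tang and Huang [8]. Chen and Liu [9] used geodesic averaging to obtain a convergent method for pseudomonotone problems (EP) that needs no Lipschitz-type constants. They also proposed a version for (VI), and omitted its proof as being similar. However, their analysis requires $S(x,\cdot)$ to be convex. By Kristály et al. [10], the functions $\langle v,\exp_x^{-1}\cdot\rangle$ are convex for all $v$ only when $\mathbb M$ is flat. So [9] does not settle what can be achieved on a curved manifold from values of $V$ alone.

The known rates on manifolds generally involve the curvature or require stronger monotonicity. Suppose that the curvature is at least $-\kappa^2$, and put $\zeta=1+\kappa D$. For unconstrained monotone Lipschitz problems, Hu et al. [11] obtained residual bounds corresponding to $O(\zeta\rho^2)$ evaluations for the method of Zhang et al. [12], and to $O(\zeta^2\rho^2)$ for the last iterate of their own methods. Cai et al. [13] proved a curvature-independent rate for strongly monotone problems, and asked about monotone and structured nonmonotone ones. For convex-concave saddle problems, Roux et al. [14] reduced the dependence on $\zeta$ to logarithmic factors, using subproblems that may be hard even without constraints. The same obstacle appears in the inexact proximal methods of Louzeiro et al. [15], where a fixed relative error is allowed under the assumption that certain half-spaces are convex.

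In this paper we show that the Euclidean bound $O(\rho^2)$ holds for solvable pseudomonotone Hölder problems on every Hadamard manifold, with a constant depending only on $\nu$ (Theorem 3.5). To our knowledge this is the first curvature-independent complexity bound for this class. As in [9], no constant of the problem has to be known. When $E=\mathbb M$, the method uses only $\exp$ and $\exp^{-1}$, and the same bound counts these operations.

The proof uses more of pseudomonotonicity than (2). In the usual estimate, the error of a forward step is multiplied by the distance to the solution. Pseudomonotonicity supplies a substitute for the solution inside every ball, so that the error is multiplied only by the radius of that ball. We keep the iterates in nested balls by geodesic averaging. The averaging also erases old errors, so only a small fraction of the steps must be accurate. For $\nu<1$, an argument that goes beyond (2) is necessary: under (2) alone, the curvature-free complexity of deterministic methods is at least of order $\rho^{1+1/\nu}$ (Theorem 4.2).

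Several ingredients come from earlier work. Averaging with an anchor goes back to Halpern [16], and it is used to stabilize iterations in [5, 9, 17]. Subproblems on balls appear in convex minimization in Carmon et al. [18] and Babu et al. [19]. Our acceptance test is a relative error test of the kind introduced by Solodov and Svaiter [20], and our rule for choosing tolerances resembles AdaGrad [21]. The lower bounds use resisting oracles [22] and the idea, due to Hamilton and Moitra [23] and developed by Criscitiello and Boumal [24], of hiding a point in a hyperbolic ball.

Section 2 collects the tools. Section 3 presents the method, analyzes it, and applies it to (EP). Section 4 contains the lower bounds, and Section 5 concludes.

## 2 Preliminaries

Throughout, $\mathbb M$ is a finite-dimensional Hadamard manifold with distance $d$. We write $B(x,R)$ for the closed ball, which is compact and convex. The geodesic from $x$ to $y$ is $\gamma_{x,y}(t)=\exp_x(t\exp_x^{-1}y)$, and $P_{y,x}:T_x\mathbb M\to T_y\mathbb M$ is parallel transport along it. We put $[a]_+=\max\{a,0\}$. The symbols $C_\nu$ and $c_\nu$ denote positive constants that depend only on $\nu$ and may change between occurrences.

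**Proposition 2.1** ([25, 26]) *For all $x,y,w\in\mathbb M$ and $t\in[0,1]$,*

$$d^2(x,y)+d^2(y,w)-2\langle\exp_y^{-1}x,\exp_y^{-1}w\rangle\le d^2(x,w),\tag{3}$$

$$d^2(\gamma_{x,y}(t),w)\le(1-t)d^2(x,w)+t\,d^2(y,w)-t(1-t)d^2(x,y).\tag{4}$$

**Proposition 2.2** ([1]) *The variational inequality of a continuous vector field on a nonempty compact convex subset of a Hadamard manifold has a solution.*

**Proposition 2.3** ([27]) *There is a Lipschitz retraction of the closed unit ball of $\ell^2$ onto its unit sphere.*

**Definition 2.4** A vector field $V$ is pseudomonotone on $E$ if, for all $x,y\in E$,

$$\langle V(x),\exp_x^{-1}y\rangle\ge0\ \Longrightarrow\ \langle V(y),\exp_y^{-1}x\rangle\le0.$$

**Definition 2.5** The residual $\operatorname{res}(y)$ of $y\in E$ is the least $c\ge0$ such that

$$\langle V(y),\exp_y^{-1}z\rangle\ge-c\,d(y,z),\quad\forall z\in E.$$

Thus $\operatorname{res}(y)=\|V(y)\|$ at interior points of $E$, and the solutions of (VI) are the points of residual zero. If $V$ is continuous, $y_k\to y$ and $\operatorname{res}(y_k)\to0$, then passing to the limit shows that $y\in\mathrm{VI}(V,E)$.

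For $x\in E$ and $R>0$, define

$$\Omega(x,R)=\{w\in E:\ \langle V(p),\exp_p^{-1}w\rangle\le0\ \text{ for all }p\in E\cap B(x,R)\}.$$

Enlarging the ball makes this set smaller.

**Lemma 2.6** *If $V$ is continuous and pseudomonotone on $E$, then $\mathrm{VI}(V,E)\subset\Omega(x,R)$ and $\Omega(x,R)\cap B(x,R)\ne\emptyset$.*

*Proof* The inclusion follows from Definition 2.4. By Proposition 2.2, the variational inequality on $E\cap B(x,R)$ has a solution. By Definition 2.4, this solution belongs to $\Omega(x,R)$. □

**Lemma 2.7** *Let $W$ be a continuous vector field on $E$, and let $x\in E$ and $R>0$. There are $y\in E\cap B(x,R)$ and $\mu\ge0$ such that $\mu=0$ if $d(x,y)<R$, and*

$$\Big\langle W(y)-\frac\mu R\exp_y^{-1}x,\ \exp_y^{-1}z\Big\rangle\ge0,\quad\forall z\in E.\tag{5}$$

*Proof* Let $K=E\cap B(x,2R)$ and $\bar\mu>\max_K\|W\|$. Apply Proposition 2.2 on $K\times[0,\bar\mu]\subset\mathbb M\times\mathbb R$ to the field

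$$(y,\mu)\mapsto\Big(W(y)-\frac\mu R\exp_y^{-1}x,\ R-d(x,y)\Big).$$

A solution $(y,\mu)$ satisfies (5) for $z\in K$. It has $\mu=0$ if $d(x,y)<R$, and $\mu=\bar\mu$ if $d(x,y)>R$. In the latter case, taking $z=x$ gives $\|W(y)\|>\bar\mu$, which is impossible. Hence $y\in B(x,R)$. For any $z\in E$, the point $\gamma_{y,z}(t)$ then lies in $K$ for small $t>0$, so (5) holds for $z$. □

**Definition 2.8** A trial step from $x$ with radius $R$ is a pair $(y,\mu)$ as in Lemma 2.7 for the field $W(y)=P_{y,x}V(x)$. Its error is $\Delta=\|V(y)-W(y)\|$. The step is $\varepsilon$-certified if $\mu+\Delta\le\varepsilon$.

**Remark 1** If $V(x)=0$, we take the trial step $(x,0)$. Otherwise put

$$y=\exp_x\big(-R\,V(x)/\|V(x)\|\big),\qquad\mu=\|V(x)\|.$$

Then $P_{y,x}V(x)=(\mu/R)\exp_y^{-1}x$. So this pair is a trial step whenever $y\in E$, and in particular whenever $E=\mathbb M$. If $y\notin E$, then (5) has to be solved. This problem involves only the geometry of $E$ and the single vector $V(x)$, and we do not estimate its cost.

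## 3 Main result

In this section we state the method, prove its convergence and its complexity bound, and then apply it to (EP). We assume the following conditions:

- (A1) $V$ is pseudomonotone on $E$;
- (A2) there are $L>0$ and $\nu\in(0,1]$ with $\|V(y)-P_{y,x}V(x)\|\le L\,d(x,y)^\nu$ for all $x,y\in E$;
- (A3) $\mathrm{VI}(V,E)\ne\emptyset$.

The method uses the following fixed numbers, for $i\ge0$:

$$s_i=2^{i+9},\quad b_i=s_i^4,\quad\eta_i=b_i^{-2},\quad m_i=s_i^5,\quad\ell_i=b_i^2+m_i,\quad Q_i=b_1\cdots b_i,$$

with $Q_0=1$. The $b_i$ are ratios of radii and the $\eta_i$ are tolerances. Note that $\eta_{i+1}=\eta_i/256$.

**Algorithm 3.1** (The procedure $\operatorname{Move}(x,R,i)$)

**Input:** A point $x\in E$, a radius $R>0$ and an index $i\ge0$.

**Step 1** Compute a trial step $(y,\mu)$ from $x$ with radius $R$, and its error $\Delta$. If $2\Delta<\eta_i\mu$, accept the step and return $y$. Otherwise reject it.

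**Step 2** If $i=0$, abort this call and all calls that contain it.

**Step 3** Set $u_0=x$. For $k=0,\dots,\ell_i+m_i-1$, compute

$$y_k=\begin{cases}\operatorname{Move}(u_k,R/b_i,i-1),&k<\ell_i,\\ \operatorname{Move}(u_k,R/b_i,i+1),&k\ge\ell_i,\end{cases}$$

$$t_k=\frac R{\max\{R,d(x,y_k)\}},\qquad u_{k+1}=\gamma_{x,y_k}(t_k).$$

Return $u_{\ell_i+m_i}$.

**Algorithm 3.2** (Nested geodesic averaging for (VI))

**Initialization:** Choose $x_0\in E$ and $r_0>0$, and set $A_0=0$.

**Iterative Steps:** Given $x_n$, $r_n$ and $A_n$, proceed as follows.

**Step 1** Let $j_n$ be the least $j\ge0$ with $16\eta_j\sqrt{A_n}\le r_nQ_j$. Set $R_n=r_nQ_{j_n}$ and call $\operatorname{Move}(x_n,R_n,j_n)$.

**Step 2** If the call returns $y$, set $(x_{n+1},r_{n+1},A_{n+1})=(y,r_n,A_n+R_n^2)$. If it aborts, set $(x_{n+1},r_{n+1},A_{n+1})=(x_n,r_n/2,A_n)$.

**Remark 2** Each call, not counting its subcalls, evaluates $V$ twice and computes one trial step. Each subcall is followed by at most one geodesic average. So a bound on the number of evaluations also bounds the number of trial steps and averages.

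**Remark 3** All points $u_k$, and any point returned by $\operatorname{Move}(x,R,i)$, lie in $E\cap B(x,R)$. Since $B(u_k,2R/b_i)\subset B(x,2R)$, all evaluations made during the call take place in $E\cap B(x,2R)$.

**Remark 4** If $j_n\ge1$, then the minimality of $j_n$ gives

$$R_n<16\,b_{j_n}\eta_{j_n-1}\sqrt{A_n}=\frac{4096}{b_{j_n}}\sqrt{A_n}\le\sqrt{A_n}.\tag{6}$$

Moreover, by induction on the depth, every call of index $i$ in iteration $n$ has radius at most $r_nQ_i$. In particular, calls of index $0$ have radius at most $r_n$.

**Lemma 3.1** *Suppose (A2) holds. Let $(y,\mu)$ be a trial step from $x$ with radius $R$ and error $\Delta$, and let $0<\eta\le1$. Then $\operatorname{res}(y)\le\mu+\Delta$, and:*

(i) *if $2\Delta\ge\eta\mu$, then $\mu+\Delta\le3LR^\nu/\eta$;*

(ii) *if $2\Delta<\eta\mu$, then every $w\in\Omega(x,R)$ satisfies*

$$d^2(y,w)\le d^2(x,w)-R^2+\eta R\big(R+d(x,w)\big).\tag{7}$$

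*Proof* By (5),

$$\langle V(y),\exp_y^{-1}z\rangle\ge\frac\mu R\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle-\Delta\,d(y,z),\quad\forall z\in E.\tag{8}$$

Since $d(x,y)\le R$, this gives $\operatorname{res}(y)\le\mu+\Delta$. In case (i) we have $\mu+\Delta\le3\Delta/\eta$, and $\Delta\le LR^\nu$ by (A2).

In case (ii) we have $\mu>0$, so $d(x,y)=R$. For $z=w$ the left side of (8) is nonpositive. Hence

$$2\langle\exp_y^{-1}x,\exp_y^{-1}w\rangle\le\eta R\,d(y,w)\le\eta R\big(R+d(x,w)\big),$$

and (7) follows from (3). □

The next lemma is the main point. It says that Step 3 of Algorithm 3.1 is as good as an accepted trial step, although most of its subcalls use a larger tolerance.

**Lemma 3.2** *Suppose (A1) and (A2) hold. If $\operatorname{Move}(x,R,i)$ returns $y$, then (7) holds with $\eta=\eta_i$ for every $w\in\Omega(x,2R)$.*

*Proof* We use induction on the total number of calls made. If the call returns in Step 1, Lemma 3.1(ii) applies.

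Otherwise $i\ge1$. Write $s,b,\ell,m$ for $s_i,b_i,\ell_i,m_i$, and put $J=\ell+m$. Note that $s\ge1024$. We measure lengths in units of $R/b$, so that $R=b$ and the subcalls have radius $1$. Let $\tau_k$ be the tolerance of the $k$th subcall. Thus $\tau_k=\eta_{i-1}$ for $k<\ell$, and $\tau_k=\eta_{i+1}$ for $k\ge\ell$.

Fix $w\in\Omega(x,b+2)$ and set

$$g_k=d^2(u_k,w)-d^2(x,w)+b^2,\qquad H=1+b+d(x,w).$$

Since $B(u_k,2)\subset B(x,b+2)$, we have $w\in\Omega(u_k,2)$. The induction hypothesis gives

$$d^2(y_k,w)\le d^2(u_k,w)-1+\tau_kH.$$

If $t_k<1$, then $t_kd^2(x,y_k)=b\,d(x,y_k)\ge b^2$. So in all cases (4) yields

$$d^2(u_{k+1},w)\le(1-t_k)\big(d^2(x,w)-b^2\big)+t_kd^2(y_k,w).$$

Combining the last two displays, we obtain

$$g_{k+1}\le t_k(g_k-1+\tau_kH).$$

Put $q_0=1$, $q_{k+1}=q_k/t_k$ and $T_k=\sum_{l<k}q_l$. These numbers do not depend on $w$, and $T_k\ge k$. Multiply the last inequality by $q_{k+1}$ and sum. Since $g_0=b^2$, this gives

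$$q_kg_k\le b^2-T_k+H\sum_{l<k}\tau_lq_l,\qquad0\le k\le J.\tag{9}$$

We first use (9) to show that the weights grow. By Lemma 2.6, we may choose $w\in\Omega(x,b+2)$ with $d(x,w)\le b+2$. For this point,

$$g_k\ge b^2-(b+2)^2\ge-5b,\qquad H\le3b.$$

Let $\theta=3b\eta_{i-1}=768/b\le1/6$, and put $G_k=(1-\theta)T_k-b^2$. Since $\tau_l\le\eta_{i-1}$ for all $l$, (9) implies

$$G_k\le5b\,q_k,\qquad0\le k\le J.\tag{10}$$

From $T_\ell\ge\ell=b^2+sb$ we get

$$G_\ell\ge sb-768(b+s)\ge1.$$

Also $G_{k+1}=G_k+(1-\theta)q_k$. Hence (10) gives $G_{k+1}\ge(1+\frac1{6b})G_k$ for $\ell\le k<J$. Since $(1+\frac1{6b})^{6b}\ge2$ and $m=sb$, it follows that

$$G_J\ge2^{s/6}G_\ell\ge2^{17}b^2G_\ell.$$

The last inequality holds because $s/6\ge17+8\log_2s$ for $s\ge1024$. Consequently,

$$(1-\theta)T_\ell=G_\ell+b^2\le2b^2G_\ell\le2^{-16}G_J,\qquad(1-\theta)T_J=G_J+b^2\le2G_J.$$

Using $\eta_{i-1}=2^{16}\eta_{i+1}$ and (10), we conclude that

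$$\sum_{l<J}\tau_lq_l\le\eta_{i-1}T_\ell+\eta_{i+1}T_J\le\frac{3\eta_{i+1}G_J}{1-\theta}\le18\,b\,\eta_{i+1}q_J.\tag{11}$$

Now let $w$ be any point of $\Omega(x,2b)\subset\Omega(x,b+2)$, however far from $x$. Inequality (11) does not involve $w$, and $T_J\ge b^2$. So (9) with $k=J$ gives

$$g_J\le18\,b\,\eta_{i+1}\big(1+b+d(x,w)\big)\le\eta_i\,b\big(b+d(x,w)\big).$$

This is (7) for $y=u_J$. □

**Lemma 3.3** *Suppose (A2) holds. Let $\varepsilon>0$ and $\delta=(\varepsilon/(3L))^{1/\nu}$. Run $\operatorname{Move}(x,R,i)$ until it returns, aborts, or computes an $\varepsilon$-certified trial step. One of these events occurs within*

$$2+C_\nu Q_i^{1/4}(R/\delta)^{7/4}$$

*evaluations of $V$.*

*Proof* Define a tree with root $(R,i)$ as follows. A node $(R',j)$ is a leaf if $j=0$ or $R'\le\delta\eta_j^{1/\nu}$. Otherwise it has $\ell_j$ children $(R'/b_j,j-1)$ and $m_j$ children $(R'/b_j,j+1)$.

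By Lemma 3.1(i), a rejected trial step in a call of index $j$ and radius $R'\le\delta\eta_j^{1/\nu}$ is $\varepsilon$-certified. Hence the calls to be counted form a subtree of this tree.

Put $a_0=1$ and $a_j=(s_j+3)a_{j-1}$. Since $\sum_{j\ge1}3/s_j<\ln2$, we have

$$Q_j^{1/4}\le a_j\le2Q_j^{1/4}.$$

Give the node $(R',j)$ the weight $a_j(R'/\delta)^{7/4}$. With $s=s_j$, the total weight of its children divided by its own weight is

$$\frac{\ell_ja_{j-1}+m_ja_{j+1}}{a_js^7}=\frac{s^3+1+(2s+3)(s+3)}{s^2(s+3)}\le1,$$

because $s^2\ge9s+10$. In particular, each child has at most half the weight of its parent, since there are at least two children of each kind.

On the other hand, every node other than the root has weight at least

$$c_\nu=\inf_{j\ge1}a_{j-1}\big(\eta_j^{1/\nu}/b_j\big)^{7/4}.$$

This infimum is positive, because $a_{j-1}\ge2^{j(j-1)/2}$ while the other factor decays only exponentially in $j$.

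It follows that the tree is finite. Unless it consists of the root alone, it has at most $a_i(R/\delta)^{7/4}/c_\nu$ leaves. It has at most twice as many nodes as leaves, and each call costs two evaluations. □

**Lemma 3.4** *Suppose (A1)–(A3) hold, and let $x^*\in\mathrm{VI}(V,E)$. Then $\{x_n\}$ is bounded and $A_n\le2d^2(x_0,x^*)$ for all $n$. If there are infinitely many iterations, then $d(x_n,x^*)$ converges.*

*Proof* Put $D_n=d(x_n,x^*)$. Suppose that the call in iteration $n$ returns, and write $\eta=\eta_{j_n}\le1/16$. By the choice of $j_n$,

$$\eta\sqrt{A_{n+1}}\le\eta\sqrt{A_n}+\eta R_n\le R_n/8.$$

Therefore

$$\eta R_n\le\frac{A_{n+1}-A_n}{8\sqrt{A_{n+1}}}\le\frac14\big(\sqrt{A_{n+1}}-\sqrt{A_n}\big).$$

Lemmas 2.6 and 3.2 now give

$$D_{n+1}^2\le D_n^2-\frac78(A_{n+1}-A_n)+\frac14D_n\big(\sqrt{A_{n+1}}-\sqrt{A_n}\big).\tag{12}$$

This also holds, trivially, when the call aborts.

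Let $\bar D_n=\max_{l\le n}D_l$. Summing (12) and using $2\bar D_n\sqrt{A_n}\le\bar D_n^2+A_n$, we obtain

$$D_n^2+\frac34A_n\le D_0^2+\frac18\bar D_n^2.$$

Taking the maximum over indices up to $n$ gives $\bar D_n^2\le\frac87D_0^2$. Then $A_n\le\frac{32}{21}D_0^2$. Finally, the last terms in (12) are nonnegative and summable, so $D_n^2$ converges. □

**Theorem 3.5** *Assume that (A1)–(A3) hold on an arbitrary Hadamard manifold. Let $d(x_0,x^*)\le D$ for some solution $x^*$, and run Algorithm 3.2 with any $r_0>0$.*

(i) *For every $\varepsilon>0$, the algorithm computes an $\varepsilon$-certified trial step, and hence a point of residual at most $\varepsilon$, within*

$$C_\nu\left(D^2\Big(\frac L\varepsilon\Big)^{2/\nu}+\frac{D^2}{r_0^2}+1+\Big[\ln\frac{Lr_0^\nu}\varepsilon\Big]_+\right)\tag{13}$$

*evaluations of $V$. The constant depends only on $\nu$.*

(ii) *The sequence of all points at which $V$ is evaluated converges to a solution of (VI).*

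*Proof* (i) Let $\delta$ be as in Lemma 3.3, and put

$$r_*=\delta\eta_0^{1/\nu},\qquad r_{\min}=\min\{r_0,r_*/2\}.$$

By Remark 4 and Lemma 3.1(i), an abort in an iteration with $r_n\le r_*$ is caused by an $\varepsilon$-certified step. So all iterations up to the first such step have $r_n\ge r_{\min}$.

Consider those among them with a given value $r_n=r$. Since $R_n=rQ_{j_n}$ and $Q_{j_n}\ge1$, Lemma 3.3 bounds the cost of each by

$$\frac{R_n^2}{r^2}\Big(2+C_\nu(r/\delta)^{7/4}\Big).$$

For the iterations whose calls return, $\sum R_n^2\le2D^2$ by Lemma 3.4. There is at most one other iteration with this value of $r$. It either has $j_n=0$ and costs two evaluations, or has $R_n^2\le2D^2$ by (6). The cost for this value of $r$ is therefore at most

$$2+8D^2r^{-2}+4C_\nu D^2\delta^{-7/4}r^{-1/4}.$$

Sum over the values $r=2^{-t}r_0\ge r_{\min}$. The last two terms give geometric series, and $\delta\ge r_{\min}$. So the total is at most

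$$2+2\log_2(r_0/r_{\min})+C_\nu D^2/r_{\min}^2,$$

which implies (13).

(ii) Suppose first that there are infinitely many iterations. Each call in Algorithm 3.2 that returns increases $A_n$ by at least $r_n^2$, and $\{A_n\}$ is bounded. Hence there are infinitely many aborts, and $r_n\to0$.

It follows that $R_n\to0$. Indeed, along subsequences with $j_n$ bounded we use $R_n=r_nQ_{j_n}$, and along subsequences with $j_n\to\infty$ we use (6).

By Remarks 3 and 4 and Lemma 3.1, each aborted iteration provides a point $p_n\in B(x_n,2R_n)$ with

$$\operatorname{res}(p_n)\le3Lr_n^\nu/\eta_0.$$

Since $\{x_n\}$ is bounded, it therefore has a cluster point $\bar x\in\mathrm{VI}(V,E)$. By Lemma 3.4, $d(x_n,\bar x)$ converges, so $x_n\to\bar x$. By Remark 3, all evaluation points converge to $\bar x$.

Suppose instead that some iteration never ends. A call has finitely many direct subcalls, so there is an infinite chain of nested calls none of which ends. Their balls from Remark 3 are nested and have radii tending to zero. Each ball contains all evaluation points from some time on, so these points converge to the common point of the balls. By Lemma 3.3, each ball contains points of arbitrarily small residual. Hence the limit is a solution. □

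**Remark 5** The proofs use the field $W$ in Definition 2.8 only through its continuity and the bound $\|V(y)-W(y)\|\le Ld(x,y)^\nu$. This allows a convex subproblem in the constrained case, at the price of a curvature term.

Suppose that $\nu=1$, that $\|V\|\le G$ on $E$, and that the curvature is at least $-\kappa^2$ with $\kappa>0$. For $V(x)\ne0$, take

$$u=\exp_x\Big(-\frac{V(x)}{\kappa\|V(x)\|}\Big),\qquad W(y)=-\kappa\|V(x)\|\exp_y^{-1}u.$$

Then (5) is the optimality condition for the metric projection of $u$ onto $E\cap B(x,R)$. Moreover,

$$\|W(y)-P_{y,x}V(x)\|\le3\kappa G\,d(x,y).$$

For $d(x,y)\le1/\kappa$, this follows from the comparison bound $\|\operatorname{Hess}\frac12d^2(\cdot,u)\|\le1+\kappa d(\cdot,u)$ [25]. For larger distances it follows from the triangle inequality. So Theorem 3.5 holds for this variant with $L+3\kappa G$ in place of $L$.

We now turn to equilibrium problems.

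**Corollary 3.6** *Suppose that (EP) has a solution, that $S(x,\cdot)$ is convex for each $x\in E$, and that $S(x,y)\ge0$ implies $S(y,x)\le0$. Suppose also that a field $V$ satisfying (A2) represents the derivative on the diagonal:*

$$\lim_{t\downarrow0}\frac{S(x,\gamma_{x,y}(t))}t=\langle V(x),\exp_x^{-1}y\rangle,\quad\forall x,y\in E.$$

*Then the evaluation points of Algorithm 3.2 converge to a solution of (EP). If a solution lies within distance $D$ of $x_0$, then within the number (13) of evaluations the algorithm finds $y\in E$ with $S(y,z)\ge-\varepsilon\,d(y,z)$ for all $z\in E$.*

*Proof* Convexity gives $S(x,y)\ge\langle V(x),\exp_x^{-1}y\rangle$. Together with the derivative formula, this shows that (EP) and (VI) have the same solutions. If $\langle V(x),\exp_x^{-1}y\rangle\ge0$, then $S(x,y)\ge0$, and so

$$\langle V(y),\exp_y^{-1}x\rangle\le S(y,x)\le0.$$

Thus (A1) holds, and Theorem 3.5 applies. □

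## 4 Lower bounds

In this section we test the hypothesis and the exponent of Theorem 3.5. We take $E=\mathbb M$, so that the residual is $\|V\|$. A deterministic method knows $\mathbb M,x_0,L,\nu,D,\varepsilon$ and chooses each evaluation point as an arbitrary function of the earlier values. Its output is counted as one more evaluation point.

Both constructions use the same normalization. We produce a field that satisfies (A2) with an absolute constant $C_0$, has a solution within distance $R$ of $x_0$, and has norm at least $1$ at the evaluation points. We then multiply lengths by $(2C_0\varepsilon/L)^{1/\nu}$ and norms of the field by $2\varepsilon$. This gives an instance with data $L,D,\varepsilon$ when $R=\rho/(2C_0)^{1/\nu}$.

**Remark 6** In Euclidean space, condition (2) suffices for the bound $O(\rho^2)$, by the hyperplane projection argument of [4]. Choose $r$ with $Lr^\nu=\varepsilon/2$. If $\|V(x)\|>\varepsilon$, put $y=x-rV(x)/\|V(x)\|$. The angle between $V(x)$ and $V(y)$ is less than $\pi/6$. So projecting $x$ onto the half-space $\{z:\langle V(y),z-y\rangle\le0\}$, which contains $x^*$, decreases $\|x-x^*\|^2$ by at least $3r^2/4$.

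We show that for $\nu<1$ no method can reproduce this bound uniformly in the curvature. Let $\mathbb H_\sigma$ be the hyperbolic plane of curvature $-\sigma^{-2}$, and put

$$Y_z(p)=\frac{\exp_p^{-1}z}{\max\{\sigma,d(p,z)\}},\qquad p,z\in\mathbb H_\sigma.$$

This field is $(2/\sigma)$-Lipschitz. Indeed, for $\sigma=1$ its covariant derivative has norm $t\coth t<2$ at distance $t<1$ from $z$, and norm $\coth t<2$ at distance $t>1$.

**Lemma 4.1** *There are an absolute constant $C\ge2$ and vector fields $U_z$ on $\mathbb H_\sigma$, indexed by $z\in\mathbb H_\sigma$, with the following properties. Each $U_z$ is $(C/\sigma)$-Lipschitz and satisfies $\|U_z\|\le1$ and $\|U_z-Y_z\|\le1/2$. For each $p$, the set $\{U_z(p):z\in\mathbb H_\sigma\}$ has at most $C$ elements.*

*Proof* By scaling, we may take $\sigma=1$. Choose a maximal $\frac1{16}$-separated set $\{p_\alpha\}$. Normalize the functions $[\frac18-d(\cdot,p_\alpha)]_+$ to a partition of unity $\{\varphi_\alpha\}$. Their sum is at least $\frac1{16}$, and their supports have bounded overlap by comparison of areas. So the $\varphi_\alpha$ have bounded Lipschitz constants.

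In the unit ball of each $T_{p_\alpha}\mathbb H_1$, fix a $\frac14$-net of bounded cardinality. Let $v_\alpha(z)$ be an element of this net nearest to $Y_z(p_\alpha)$, and put

$$U_z(p)=\sum_\alpha\varphi_\alpha(p)P_{p,p_\alpha}v_\alpha(z).$$

If $\varphi_\alpha(p)>0$, then $\|P_{p,p_\alpha}v_\alpha(z)-Y_z(p)\|\le\frac14+\frac28=\frac12$. The fields $p\mapsto P_{p,p_\alpha}v$ with $\|v\|\le1$ have uniformly bounded derivatives on $B(p_\alpha,1)$, by homogeneity. This gives the Lipschitz bound. Finally, $U_z(p)$ depends on boundedly many of the $v_\alpha(z)$, and each of these takes boundedly many values. □

**Theorem 4.2** *Let $\nu\in(0,1]$, and let $L,D,\varepsilon>0$ be such that $\rho$ in (1) exceeds a constant depending only on $\nu$. There are a manifold $\mathbb M=\mathbb H_\sigma\times\mathbb R^m$, with $\sigma$ and $m$ depending on these data, and a point $x_0\in\mathbb M$ with the following property. For every deterministic method there is a field $V$ on $\mathbb M$ such that:*

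(i) *$V$ satisfies (A2);*

(ii) *$V$ has a unique zero $x^*$, which satisfies $d(x_0,x^*)\le D$ and the Minty condition (2);*

(iii) *$\|V\|>\varepsilon$ at the first $\lfloor c_\nu\rho^{1+1/\nu}\rfloor$ evaluation points.*

*Proof* We use the normalization above, with $R\ge4$ large. With $C$ from Lemma 4.1, put

$$\sigma=R^{-1/\nu},\qquad N=\Big\lfloor\frac R{2\sigma\ln(2C)}\Big\rfloor,\qquad m=2N.$$

Fix $o\in\mathbb H_\sigma$ and let $x_0=(o,0)$.

Let $Z$ be a maximal subset of the circle of radius $R$ about $o$ whose points have mutual distances greater than $R$. Two points of this circle at angle $\alpha\in[0,\pi]$ and distance $t$ satisfy

$$\sinh\frac t{2\sigma}=\sinh\frac R\sigma\,\sin\frac\alpha2.$$

So $t\le R$ implies $\alpha\le\pi e^{-R/(2\sigma)}$. By maximality, the arcs of this angular radius about the points of $Z$ cover the circle. Hence

$$|Z|\ge e^{R/(2\sigma)}\ge(2C)^N.$$

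Compose the retraction of Proposition 2.3 with the projection onto the unit ball. This gives a Lipschitz map $\Psi$ from $\ell^2$ to its unit sphere with $\Psi(a)=a/\|a\|$ for $\|a\|\ge1$. In particular, $\langle\Psi(a),a\rangle\ge-1$ for all $a$.

We answer the first $N$ queries while maintaining a set of candidates, initially $Z$, and a linear isometry $\iota$ from a subspace of $\mathbb R^m$, initially $\{0\}$, into $\ell^2$. At a query $(p,v)$ we do the following.

1. Discard any candidate $z$ with $d(p,z)<R/2$. There is at most one. Among the others, keep a largest class with a common value $U$ of $U_z(p)$.
2. Extend $\iota$ so that its domain contains $v$. Extend it again so that its range contains $\Psi(\iota v)$.
3. Answer $\big(-\frac8RU,\ \iota^{-1}\Psi(\iota v)\big)$.

Every answer has norm at least $1$. Each query adds at most two dimensions to the domain of $\iota$, so the extensions are possible. As long as there are at least two candidates, a query divides their number by at most $2C$. Hence some candidate $z$ survives all $N$ queries.

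Extend $\iota$ to all of $\mathbb R^m$, and set

$$F(v)=\iota^*\Psi(\iota v),\qquad F_0(v)=\frac v{\max\{1,\|v\|\}},\qquad\chi(p)=\min\Big\{1,\Big[\frac{4d(p,z)}R-1\Big]_+\Big\}.$$

Then $\|F\|\le1$ and $\langle F(v),v\rangle\ge-1$. Define

$$V(p,v)=\chi(p)\Big(-\frac8RU_z(p),\,F(v)\Big)+(1-\chi(p))\Big(-\frac8RY_z(p),\,F_0(v)\Big).$$

At each query point $\chi=1$, so $V$ agrees with all the answers. Since $N$ is of order $R^{1+1/\nu}$, this proves (iii).

The Euclidean component of $V$ is bounded by $1$ and has an absolute Lipschitz constant. The hyperbolic component is bounded by $8/R$ and has Lipschitz constant $O(1/(R\sigma))$. Over a distance $t$, these components therefore vary by

$$O(\min\{1,t\})\qquad\text{and}\qquad O\big(R^{-1}\min\{1,t/\sigma\}\big).$$

Both are $O(t^\nu)$ with absolute constants, because $R\sigma^\nu=1$. This proves (i).

Let $x^*=(z,0)$, so that $d(x_0,x^*)=R$ and $\exp_{(p,v)}^{-1}x^*=(\exp_p^{-1}z,-v)$. The second term in the definition of $V$ clearly satisfies (2). Where $\chi(p)>0$, we have $d(p,z)\ge R/4\ge\sigma$, and hence

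$$\langle U_z(p),\exp_p^{-1}z\rangle\ge\tfrac12d(p,z)\ge R/8.$$

At such points,

$$-\frac8R\langle U_z(p),\exp_p^{-1}z\rangle-\langle F(v),v\rangle\le-1+1=0.$$

So the first term satisfies (2) as well. The same estimates show that the hyperbolic component of $V$ has negative inner product with $\exp_p^{-1}z$ whenever $p\ne z$. Since $V(z,v)=(0,F_0(v))$, the only zero is $x^*$. This proves (ii). □

For completeness, we also check that the exponent in (13) cannot be lowered for pseudomonotone fields, even without curvature.

**Proposition 4.3** *Let $\nu\in(0,1]$, and let $\rho$ exceed a constant depending only on $\nu$. In a Euclidean space of sufficiently large dimension, for every deterministic method there is a field satisfying (A1) and (A2), with a zero within distance $D$ of $x_0=0$, whose norm exceeds $\varepsilon$ at the first $\lfloor c_\nu\rho^2/\ln^2\rho\rfloor$ evaluation points.*

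*Proof* For $x\in\mathbb R^N$ and $0\le t\le N$, put

$$f_t(x)=\sum_{k=1}^N\min\{1,[t-k+1]_+\}\,e^{1-x_k}.$$

This function is convex in $x$, and continuous and strictly increasing in $t$. Define

$$q_k(x)=\min\{f_k(x),1\}-\min\{f_{k-1}(x),1\},\qquad K=\{x:f_N(x)\le1\},$$

$$F(x)=-\min\{1,\operatorname{dist}(x,K)\}\,\frac{q(x)}{\|q(x)\|}.$$

The map $q=(q_1,\dots,q_N)$ is locally Lipschitz, and $q_1>0$. Where $f_{k-1}<1<f_k$, we have

$$dq_j=-q_j\,dx_j\ \ (j<k),\qquad dq_k=\sum_{j<k}q_j\,dx_j,\qquad dq_j=0\ \ (j>k).$$

Where $f_N<1$, the first formula holds for all $j$. Hence $\|dq\|\le\sqrt2\|q\|$ almost everywhere, and $q/\|q\|$ is $\sqrt2$-Lipschitz. Thus $F$ is $3$-Lipschitz and bounded by $1$, so it satisfies (A2) with constant $3$.

For $x\notin K$, let $t(x)<N$ solve $f_{t(x)}(x)=1$. Then $(\nabla f_{t(x)})(x)=-q(x)$. For $x\in K$, put $t(x)=N$. If $x\notin K$ and $t(y)\ge t(x)$, convexity gives

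$$\langle-q(x),y-x\rangle\le f_{t(x)}(y)-1\le0,$$

and the last inequality is strict if $t(y)>t(x)$. Since $F=0$ on $K$, it follows for all $x,y$ that

$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ t(y)\le t(x)\ \Longrightarrow\ \langle F(y),x-y\rangle\le0.$$

So $F$ is pseudomonotone. It vanishes at $(1+\ln N)(1,\dots,1)$.

Suppose that $x_k=0$ for all $k\ge j$, where $j\le N$. Then $f_j(x)>1$, and $\operatorname{dist}(x,K)\ge1$ because $K\subset\{x_N\ge1\}$. So $F(x)$ is a unit vector supported on the first $j$ coordinates.

Now take $V(v)=OF(O^Tv)$ on $\mathbb R^{2N}$, where $O$ has orthonormal columns $o_1,\dots,o_N$. This field is pseudomonotone and has the same Hölder constant. At the $j$th query $v_j$, choose $o_j$ orthogonal to $v_1,\dots,v_j$ and to $o_1,\dots,o_{j-1}$. All later columns will also be orthogonal to $v_j$. Therefore $V(v_j)$ is already determined and has norm $1$.

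This gives $N$ unsuccessful queries with a zero at distance $\sqrt N(1+\ln N)$. Take the largest $N$ for which this distance is at most $R$, and rescale. □

## 5 Conclusions

For solvable pseudomonotone Hölder variational inequalities on Hadamard manifolds, nested geodesic averaging attains the Euclidean evaluation bound $O(\rho^2)$, without a curvature bound and without knowledge of the constants of the problem. For $\nu<1$, no deterministic method does so under the Minty condition alone.

The constants in the method were chosen to make the proof simple and are far too large for computation. The cost of the constrained trial step (5) is not estimated. It remains open whether the factor $\ln^2\rho$ between Theorem 3.5 and Proposition 4.3 can be removed, and whether the exponent in Theorem 4.2 is sharp.
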